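\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathcal{P}_\Lambda}

\title{\bf Limits of Difference-in-Differences for Mediation Analysis with a Persistent Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huber and Oberh\"ansli (2026) identify natural indirect effects by combining parallel outcome trends within mediator strata with parallel trends in the distribution of the mediator. We determine how far this approach extends to two-period panels in which the baseline mediator also affects outcomes. In an additive fixed effects model with a binary mediator that is serially correlated and affects the baseline outcome, their assumptions force the indirect effect to be zero. If outcome trends are instead parallel given the mediator path, the sharp bounds on the effect solve an optimal transport problem whose cost is an unknown regression function and whose capacity is the overlap constant $\Lambda$. We study this problem for a $k$-dimensional continuous mediator, $q$ continuous covariates, bounded outcome changes, an $s$-H\"older regression function, and smoother densities that satisfy an interiority condition. Uniformly in $\Lambda\in[4,\infty]$, the minimax error for estimating the bounds is of order
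\[
\frac{\log\min\{\Lambda,n\}}{\log n}\left(\frac{\log n}{n}\right)^{s/(2s+2k+q)}.
\]
Even at a distribution where the effect is point identified, honest confidence intervals have expected length at least of order $\min\{(\Lambda/n)^{2s/(4s+2k+q)},\,n^{-2s/(4s+4k+q)}\}$. This length is attained at all point-identified distributions if the densities have $k$ more derivatives than the regression function. No degree of smoothness restores $\sqrt n$-inference in this model.
\end{abstract}

\noindent{\it Keywords:} Difference-in-differences, mediation, natural indirect effect, parallel trends, partial identification, optimal transport, minimax lower bounds.

\section{Introduction}\label{sec:intro}

Difference-in-differences (DiD) removes time-constant confounding by comparing outcome changes between a treated and a control group. A recent literature uses this design to split the effect on the treated into a natural direct effect and a natural indirect effect that runs through a mediator. The indirect effect is the harder of the two, since it involves the mediator values that treated subjects would have had without treatment.

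Huber and Oberh\"ansli (2026), henceforth HO, offer two routes to this effect. One imposes conventional parallel trends on the outcome. The other, which we study here, recovers the counterfactual distribution of the mediator by a DiD on the mediator itself and combines it with parallel outcome trends within mediator strata. This route allows unobservables to drive both treatment and mediator, and for discrete mediators it leads to $\sqrt n$-consistent estimators based on double machine learning (Chernozhukov et al., 2018). It differs from selection on observables only if the mediator already varies in the baseline period. But a mediator that varies at baseline will often affect the baseline outcome, and will often be correlated with its own later value. Routine checkups, the mediator in HO's application, are a plausible case. We ask what remains of point identification and $\sqrt n$-inference once this is allowed.

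Our first result shows that the assumptions then become very restrictive. Suppose the untreated outcome in each period is a function of that period's mediator plus a fixed effect and exogenous noise. If the mediator is binary, serially correlated, and relevant for the baseline outcome, HO's two within-stratum conditions can hold together only if the indirect effect is zero. The same is true for scalar mediators under monotonicity conditions. The natural repair is to require parallel outcome trends given the whole mediator path. The DiD on the mediator reveals the two marginal distributions of the counterfactual path, but not their coupling. We obtain sharp bounds from a transport problem in which a bound $\Lambda$ on the treatment odds acts as a capacity constraint.

Our main results give the statistical limits of this repair, for continuous mediators and covariates under the smoothness and interiority conditions of Assumption~\ref{a4}. We find the minimax rate for estimating the bounds, including its logarithmic factors and its dependence on $\Lambda$. Under weak overlap, estimating a bound is as hard as estimating the whole regression function in the uniform norm. Under strict overlap one gains exactly a factor $\log\Lambda/\log n$. We also find the optimal length of honest confidence intervals at distributions where the effect is point identified, with the upper bound requiring somewhat smoother densities. Here overlap matters polynomially, up to an explicit threshold beyond which it does not matter at all. Both lower bounds hold even when the joint distribution of treatment, mediators, and covariates is known.

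The closest work on identification is Ban, Chen, and K\'edagni (2026). They identify the direct effect by conditioning on the mediator path, and the indirect effect under further restrictions such as a linear outcome equation. Caetano et al.\ (2026) impose parallel trends given the untreated path of a covariate affected by treatment, and obtain point identification from additional conditions such as unconfoundedness of that covariate. Deng, Wei, and Ouyang (2026) also assume that treatment is unconfounded with the potential mediators. Our path assumption is taken from the first two of these studies. We combine it with HO's distributional condition on the mediator, which is of the kind analyzed by Roth and Sant'Anna (2023), and leave the regression function nonparametric.

Our paper also relates to transport bounds in partial identification, such as Galichon and Henry (2011) and Ji, Lei, and Spector (2023), where the cost is not an estimated regression function. Capacity constraints were studied by Korman and McCann (2015) and Korman, McCann, and Seis (2015). For estimated costs, Hundrieser et al.\ (2024) derive limit distributions when the cost estimator converges weakly in the uniform norm, and Hazard and Kitagawa (2025) bound the regret of regularized matching policies. Neither gives minimax rates for the transport value with a nonparametric cost, and we know of no earlier result that does.

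Finally, several of our tools come from nonparametric statistics. Moment matching and the approximation of a kink by trigonometric or algebraic polynomials go back to Lepski, Nemirovski, and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao, and Mukherjee (2020). These papers treat norms, which are integrals of a fixed function of the signal. Our target is an optimum over infinite-dimensional dual potentials, with a kink whose size $\Lambda$ may grow with $n$. We use the Poisson product estimator of an exponential (Beskos et al., 2006), and the quadratic statistics of Robins and van der Vaart (2006). The lower bound for confidence intervals uses sparse priors as in Ingster and Suslina (2003) and is related to the detection of planted matchings (Addario-Berry et al., 2010).

Section~\ref{sec:id} states the assumptions and the impossibility result, and Section~\ref{sec:bounds} derives the bounds. Sections~\ref{sec:est} and~\ref{sec:ci} treat estimation and confidence intervals. Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

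\section{Identification with a persistent mediator}\label{sec:id}

We consider two-period panel data with a binary treatment $D$ and covariates $X$. The mediator equals $M_0$ at baseline and $M=M(D)$ after treatment. The outcome equals $Y_0$ at baseline and $Y_1=Y_1(D,M)$ after treatment, where $M(d)$ and $Y_1(d,m)$ are potential mediators and outcomes. We maintain that there is no interference, that $(X,M_0,Y_0)$ are unaffected by later interventions, and that outcomes are integrable. The target is the natural indirect effect on the treated,
\[
\theta=E[Y_1(0,M(1))-Y_1(0,M(0))\mid D=1].
\]
Let $\Delta Y=Y_1-Y_0$ and $Z=(M_0,M,X)$, and let $F_d$ be the distribution of $Z$ given $D=d$. Two regressions among the controls play a role:
\[
a(z)=E[\Delta Y\mid D=0,Z=z],\qquad \mu(m,x)=E[\Delta Y\mid D=0,M=m,X=x].
\]
We take $a$ to be bounded. HO's within-stratum conditions state that
\begin{equation}\label{HO}
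E[Y_1(0,M(d))-Y_0\mid D=1,M(d),X]=\mu(M(d),X),\qquad d\in\{0,1\}.
\end{equation}
For $d=1$ this is their Assumption 1 with the mediator held fixed, and for $d=0$ it is their Assumption 8. We use the following counterpart, which also conditions on $M_0$.

\begin{assumption}{\bf (Parallel outcome trends given the mediator path):}\label{a1}\\
$E[Y_1(0,M(d))-Y_0\mid D=1,M_0,M(d),X]=a(M_0,M(d),X)$ for $d\in\{0,1\}$.
\end{assumption}

Assumption~\ref{a1} holds in the fixed effects model
\begin{equation}\label{FE}
Y_0=g_0(M_0,X)+U+\varepsilon_0,\qquad Y_1(0,m)=g_1(m,X)+U+\varepsilon_1,
\end{equation}
if $\varepsilon_1-\varepsilon_0$ has mean zero given $(D,M_0,M(0),M(1),X)$. The fixed effect $U$ may drive both treatment and mediator. In this model $a=g_1-g_0$ is \emph{additive}, by which we always mean a sum of a function of $(m_0,x)$ and a function of $(m,x)$. Assumption~\ref{a1} continues to hold if $g_1$ also depends on $M_0$, for instance because a checkup matters less to someone who had one recently. Then $a$ need not be additive. If neither $g_0$ nor $g_1$ depends on $M_0$, as in HO's illustrative model, both \eqref{HO} and Assumption~\ref{a1} hold.

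\begin{assumption}{\bf (Distributional parallel trends in the mediator):}\label{a2}\\
For every measurable set $S$, the difference $\Pr(M(0)\in S\mid D=d,X)-\Pr(M_0\in S\mid D=d,X)$ is the same for $d=0$ and $d=1$.
\end{assumption}

This is HO's Assumption 6. It identifies the distribution of $(M(0),X)$ among the treated as
\begin{align}\label{b}
b(dm,dx)=\big\{&\Pr(M_0\in dm\mid D=1,x)+\Pr(M\in dm\mid D=0,x)\notag\\
&-\Pr(M_0\in dm\mid D=0,x)\big\}\Pr(X\in dx\mid D=1).
\end{align}
One could turn \eqref{HO} into Assumption~\ref{a1} by adding $M_0$ to $X$ throughout. Assumption~\ref{a2} would then become selection on observables for the mediator, which is what this route is meant to avoid.

\begin{assumption}{\bf (Common support):}\label{a3}\\
$F_1$ is absolutely continuous with respect to $F_0$. The distribution of $(M_0,M(0),X)$ given $D=1$ has a density with respect to $F_0$ that is at most $\Lambda\in(1,\infty]$.
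\end{assumption}

A finite $\Lambda$ says that the treatment odds given $(M_0,M(0),X)$ are at most $\Lambda$ times the unconditional odds. The value $\Lambda=\infty$ requires only absolute continuity.

HO's Propositions 6 and 8 express the indirect effect as $\theta^{\rm HO}=E[\mu(M,X)\mid D=1]-\int\mu\,db$. The next result compares this with $\theta$ in the additive case.

\begin{proposition}\label{p1}
Let Assumptions~\ref{a1} and~\ref{a3} hold with $a=g_1(m,x)-g_0(m_0,x)$ for bounded $g_0,g_1$. Define $\bar g_0(m,x)=E[g_0(M_0,X)\mid D=0,M=m,X=x]$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a2}, $\theta^{\rm HO}=\theta-E[\bar g_0(M(1),X)-\bar g_0(M(0),X)\mid D=1]$.
\item[(b)] Suppose the mediator is scalar. Suppose also that, for almost every $x$ among the treated, $\bar g_0(\cdot,x)$ is strictly monotone and the distributions of $M(1)$ and $M(0)$ given $D=1,X=x$ are stochastically ordered. Then \eqref{HO} implies that these distributions coincide, and $\theta=0$.
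\end{enumerate}
\end{proposition}

Two binary distributions are always ordered. For a binary mediator, part (b) therefore requires only that, given $X$, the baseline mediator enters $g_0$ and is correlated with $M$ among the controls. This does not contradict HO's propositions. It shows that in this model their assumptions exclude a nonzero indirect effect.

As an example, let treatment be randomized, with a binary mediator, no covariates, and $g_t(m)=c_tm$ with $c_1\neq0$. Assumption~\ref{a2} then holds by design. Let $\kappa=\Pr(M_0=1\mid D=0,M=1)-\Pr(M_0=1\mid D=0,M=0)$ measure persistence. Part (a) gives $\theta^{\rm HO}=(1-\kappa c_0/c_1)\,\theta$. With a stable mediator effect, the estimand is attenuated by the factor $1-\kappa$. If $\kappa c_0>c_1>0$, it has the wrong sign.

\section{Sharp bounds on the natural indirect effect}\label{sec:bounds}

We now drop \eqref{HO} and work under Assumptions~\ref{a1}--\ref{a3}. Let $r$ be the distribution of $(M_0,X)$ among the treated. Let $\Gamma$ be the set of distributions $\gamma$ of $(m_0,m,x)$ that have $(m_0,x)$-marginal $r$, have $(m,x)$-marginal $b$, and satisfy $d\gamma/dF_0\le\Lambda$.

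\begin{proposition}\label{p2}
Under Assumptions~\ref{a1}--\ref{a3}, the natural direct effect $E[Y_1(1,M(1))-Y_1(0,M(1))\mid D=1]$ equals $E[\Delta Y-a(Z)\mid D=1]$. The sharp identified set for $\theta$ is the interval
\[
\Theta=\Big\{\int a\,dF_1-\int a\,d\gamma:\ \gamma\in\Gamma\Big\}.
\]
\end{proposition}

The formula for the direct effect is that of Ban, Chen, and K\'edagni (2026). The endpoints of $\Theta$ are
\begin{equation}\label{ends}
\theta_L=\int a\,dF_1-V(a),\qquad\theta_U=\int a\,dF_1+V(-a),\qquad V(a)=\sup_{\gamma\in\Gamma}\int a\,d\gamma.
\end{equation}
If $a$ is additive, $\int a\,d\gamma$ depends only on the marginals of $\gamma$ and $\theta$ is point identified. In model \eqref{FE}, the correct formula is HO's with $\mu$ replaced by $g_1$.

For the statistical analysis, let $M_0,M\in[0,1]^k$ and $X\in[0,1]^q$, with $k\ge1$ and $q\ge0$, and put $p=2k+q$. We write $f_0,f_1$ for the Lebesgue densities of $F_0,F_1$ and use $r,b,\gamma$ for densities as well. Let $r_X$ be the density of $X$ among the treated, and let
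\[
\gamma^*(m_0,m,x)=r(m_0,x)\,b(m,x)/r_X(x)
\]
be the coupling that is independent given $X$. The H\"older norm $\|\cdot\|_{C^s}$ bounds all derivatives up to order $\lceil s\rceil-1$, including the function itself, and the H\"older constants of exponent $s-\lceil s\rceil+1$ of the highest ones. Fix $s'>s>0$ and $C_0\ge2$.

\begin{assumption}{\bf (Smoothness and interiority):}\label{a4}\\
$|\Delta Y|\le1$; \ $\|a\|_{C^s},\|f_0\|_{C^{s'}},\|f_1\|_{C^{s'}}\le C_0$; \ $f_0,f_1,b\ge1/C_0$; \ and $\gamma^*\le\Lambda f_0/2$.
\end{assumption}

Let $\PP$ be the set of observed-data distributions satisfying Assumption~\ref{a4}. The last condition says that one coupling lies strictly within the capacity constraint. On $\PP$, additivity is also necessary for point identification. To see this, define the interaction
\begin{equation}\label{inter}
a^\circ=a-\int a\,dm_0-\int a\,dm+\iint a\,dm_0\,dm .
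\end{equation}
Its marginals vanish, so $\gamma^*\pm\epsilon a^\circ\in\Gamma$ for small $\epsilon>0$. The two implied values of $\theta$ differ by $2\epsilon\int(a^\circ)^2$, which is zero only if $a$ is additive.

\section{Estimation}\label{sec:est}

We observe independent i.i.d.\ samples of $n$ treated and $n$ control subjects. Estimators may use $\Lambda$ and the constants in Assumption~\ref{a4}.

\begin{proposition}\label{p3}
There are $c,C,n_0>0$, depending only on $(k,q,s,s',C_0)$, such that for all $n\ge n_0$ and all $\Lambda\in[4,\infty]$,
\[
c\,\epsilon_n\le\inf_{\hat\theta}\sup_{P\in\PP}E_P|\hat\theta-\theta_L(P)|\le C\epsilon_n,\qquad
\epsilon_n=\frac{\log\min\{\Lambda,n\}}{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+p)}.
\]
The same holds for $\theta_U$. The lower bound remains valid if it is known that $f_0=f_1=1$.
\end{proposition}

Appendices~\ref{app:up} and~\ref{app:low} prove the two inequalities. The factor $(\log n/n)^{s/(2s+p)}$ is the optimal rate for estimating $a$ in the uniform norm (Stone, 1982). The mediator enters its dimension twice, and averaging over the covariates does not remove their contribution. If $\Lambda$ is at least a power of $n$, plugging a uniformly accurate estimate of $a$ into \eqref{ends} is optimal. For smaller $\Lambda$, the following procedure gains the factor $\log\Lambda/\log n$.

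\medskip\noindent\textbf{Estimation algorithm:}
\begin{enumerate}
\item Use half of each sample to compute pilot estimates $\tilde a,\tilde f_0,\tilde f_1$.
\item Write $V(a)$ in its dual form, the infimum over additive functions $t$ of $\int t\gamma^*+\Lambda\int f_0(a-t)_+$. Replace $y\mapsto y_+$ by a smooth function whose curvature involves only frequencies up to a cutoff $\Omega$.
\item For each frequency $\omega\le\Omega$, use the remaining controls to estimate $e^{\ii\omega(a-\tilde a)}$ nearly without bias.
\item Insert these estimates in the smoothed dual and minimize over $t$.
\end{enumerate}

The smoothing in step 2 costs $O(\log\Lambda/\Omega)$. Step 3 is possible for $\Omega$ as large as a small multiple of $(\log n)(n/\log n)^{s/(2s+p)}$, which gives the rate. Step 4 might be expected to overfit, because no smoothness is imposed on $t$. However, for $t=u(m_0,x)+v(m,x)$ the function $e^{-\ii\omega t}$ factors into a function of $(m_0,x)$ and a function of $(m,x)$. The error, uniformly in $t$, is then bounded by the operator norm of a random kernel, which is polynomially small.

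\section{Confidence intervals}\label{sec:ci}

A researcher who assumes additivity has $\theta=\int a(f_1-\gamma^*)$. Lemma~\ref{l1} in the Appendix estimates this quantity at rate $n^{-1/2}$ whenever $s>p/2$. We now ask what it costs not to assume additivity when it happens to be true. Define
\[
\Lambda_n=\min\{\Lambda,\ n^{2k/(4s+4k+q)}\},\qquad\rho_n=(\Lambda_n/n)^{2s/(4s+2k+q)}.
\]
Let $P^\circ$ be the distribution with $f_0=f_1=1$ under which $\Delta Y$ is a fair sign independent of $(D,Z)$. It is compatible with \eqref{HO} and Assumptions~\ref{a1}--\ref{a3}, and $\Theta(P^\circ)=\{0\}$.

\begin{proposition}\label{p4}
Fix $\alpha\in(0,1/2)$. There are $c,C,n_0>0$, depending only on $(k,q,s,s',C_0,\alpha)$, such that the following holds for all $n\ge n_0$ and $\Lambda\in[4,\infty]$.
\begin{enumerate}
\item[(a)] If an interval $\hat I$ satisfies $\Pr_P(\theta\in\hat I)\ge1-\alpha$ for all $P\in\PP$ and $\theta\in\Theta(P)$, then $E_{P^\circ}|\hat I|\ge c\rho_n$. This remains valid if coverage is required only when $f_0=f_1=1$.
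\item[(b)] If $s'\ge s+k$, there is an interval $\hat I$ with $\Pr_P(\Theta(P)\subset\hat I)\ge1-\alpha$ for all $P\in\PP$, and with $E_P|\hat I|\le C\rho_n$ for every $P\in\PP$ whose $a$ is additive.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:ci} contains the proof. The optimal length grows as a power of $\Lambda$ until $\Lambda$ reaches $n^{2k/(4s+4k+q)}$, and then stays at $n^{-2s/(4s+4k+q)}$. The counterfactual paths of the treated can concentrate on a fraction $1/\Lambda$ of all paths, where a small interaction is hard to detect. Concentration stops at the threshold because Assumption~\ref{a2} forces these paths to fill out both marginals.

For a scalar mediator, no covariates, $s=2$ and $s'\ge3$, the length is $n^{-1/2}$ if additivity is assumed. It is $n^{-2/5}$ if only strict overlap is assumed, and $n^{-1/3}$ under common support alone. Since $2s/(4s+2k+q)<1/2$, the $\sqrt n$-rate is unattainable without additivity for every $s$.

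\section{Conclusion}\label{sec:conc}

Parallel trends in the mediator identify two marginal distributions of the counterfactual mediator path. If outcomes depend on both ends of that path, this suffices for point identification on $\PP$ exactly when the outcome trend is additive. Otherwise it yields transport bounds, for which we have found the optimal estimation rate, and we have determined the price that confidence intervals pay for not assuming additivity.

The rate results concern continuous mediators, a binary treatment, panel data, and known smoothness. The estimator in Section~\ref{sec:est} is designed to establish a rate, and we make no claim about its finite-sample performance. We do not know whether Proposition~\ref{p4}(b) holds for $s<s'<s+k$.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Identification}\label{app:id}

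By Assumption~\ref{a1} and iterated expectations,
\begin{equation}\label{key}
E[Y_1(0,M(d))-Y_0\mid D=1]=E[a(M_0,M(d),X)\mid D=1],\qquad d\in\{0,1\}.
\end{equation}
Assumption~\ref{a3} ensures that identities holding $F_0$-almost surely may be used on the right-hand side.

\paragraph{Proof of Proposition~\ref{p1}.}
By \eqref{key}, $\theta=E[g_1(M(1),X)-g_1(M(0),X)\mid D=1]$. Moreover $\mu=g_1-\bar g_0$. Under Assumption~\ref{a2}, $\theta^{\rm HO}=E[\mu(M(1),X)-\mu(M(0),X)\mid D=1]$, which gives (a).

For (b), Assumption~\ref{a1} shows that the left-hand side of \eqref{HO} equals $g_1(M(d),X)-E[g_0(M_0,X)\mid D=1,M(d),X]$. Hence \eqref{HO} says that $E[g_0(M_0,X)\mid D=1,M(d),X]=\bar g_0(M(d),X)$. Averaging over $M(d)$ gives
\[
E[\bar g_0(M(1),X)\mid D=1,X]=E[g_0(M_0,X)\mid D=1,X]=E[\bar g_0(M(0),X)\mid D=1,X].
\]
Two stochastically ordered distributions that give the same mean to a bounded, strictly monotone function are equal, as their quantile coupling shows. Thus $\theta=0$.\qed

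\paragraph{Proof of Proposition~\ref{p2}.}
Equation \eqref{key} with $d=1$ gives the direct effect. The distribution of $(M_0,M(0),X)$ among the treated lies in $\Gamma$ by Assumptions~\ref{a2} and~\ref{a3}, so \eqref{key} gives $\theta\in\Theta$. The set $\Theta$ is an interval because $\Gamma$ is convex.

Conversely, take $\gamma\in\Gamma$ and start from the observed variables. For controls, set $M(0)=M(1)=M$ and $Y_1(d,m)=Y_1$. For the treated, set $M(1)=M$, draw $M(0)$ from $\gamma(\cdot\mid M_0,X)$, and set $Y_1(1,m)=Y_1$ and $Y_1(0,m)=Y_0+a(M_0,m,X)$. This reproduces the observed distribution, satisfies Assumptions~\ref{a1}--\ref{a3}, and has $\theta=\int a\,dF_1-\int a\,d\gamma$.\qed

\subsection{Pilot estimates}\label{app:pilot}

From now on, $c$ and $C$ are positive constants that do not depend on $n$, $\Lambda$, or $P$. All asymptotic statements are uniform in $\Lambda$ and $P$. Put
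\[
A=\Big(\frac{\log n}{n}\Big)^{s/(2s+p)},\qquad\delta=\Big(\frac{\log n}{n}\Big)^{s'/(2s'+p)},\qquad h=\Big\lceil\Big(\frac{n}{\log n}\Big)^{1/(2s+p)}\Big\rceil^{-1}.
\]
Then $h^s\asymp A$ and $nh^pA^2\asymp\log n$, and $\delta+n^{-1/2}\le An^{-c}$.

For integer $1/\eta$, divide $[0,1]^p$ into cubes of side $\eta$. Let $\Pi_\eta$ be the orthogonal projection onto functions that, on each cube, are polynomials of degree at most $\lceil s'\rceil$ in each coordinate. Its kernel is bounded by $C\eta^{-p}$ and vanishes unless both arguments lie in the same cube. By Taylor's theorem, $\|\phi-\Pi_\eta\phi\|_\infty\le C\eta^s\|\phi\|_{C^s}$, and likewise with $s'$.

Use the first half of each sample to estimate $f_0$ and $f_1$ by empirical projections at mesh of order $\delta^{1/s'}$, and $af_0$ at mesh $h$. By Bernstein's inequality and a union bound over coefficients, the uniform errors are at most $C\delta$ and $CA$, respectively, with probability at least $1-1/n$. From a fixed countable dense set of triples belonging to distributions in $\PP$, choose $(\tilde a,\tilde f_0,\tilde f_1)$ for which $\tilde f_0,\tilde f_1,\tilde a\tilde f_0$ are within twice these distances of the estimates. On the above event such a triple exists, and
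\[
\|\tilde a-a\|_\infty\le CA,\qquad\|\tilde f_0-f_0\|_\infty+\|\tilde f_1-f_1\|_\infty\le C\delta.
\]
We condition on the first half and on this event. All estimates of $\theta_L$ and all intervals are truncated to $[-2,2]$, so the complementary event costs $O(1/n)$. A tilde marks quantities computed from the pilot triple.

For controls in the second half, define $R_i=\{\Delta Y_i-\tilde a(Z_i)\}/\tilde f_0(Z_i)$, which is bounded. Put $\beta=(a-\tilde a)f_0/\tilde f_0$ and $\bar a=\tilde a+\beta$. Then, for bounded $\phi$,
\begin{equation}\label{resid}
E[\phi(Z_i)R_i]=\int\phi\beta,\qquad\|\beta\|_\infty\le CA,\qquad\|\beta\|_{C^s}\le C,\qquad\|\bar a-a\|_\infty\le CA\delta.
\end{equation}

\begin{lemma}\label{l1}
The functionals $\int af_1$ and $\theta^*=\int a(f_1-\gamma^*)$ can be estimated with expected absolute error at most $C(n^{-1/2}+A\delta)$.
\end{lemma}

\begin{proof}
Let $\psi$ denote $f_1$ or $f_1-\gamma^*$. It is built from $f_0,f_1$ and their marginals by sums, products, and division by functions bounded away from zero. So $\|\psi-\tilde\psi\|_\infty\le C\delta$, and a Taylor expansion gives
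\[
\int\tilde a\psi=\int\tilde a\tilde\psi+\sum_{d=0}^1\int\varphi_d(f_d-\tilde f_d)+O(\delta^2),
\]
with bounded functions $\varphi_d$ computed from the pilot triple. By \eqref{resid}, $\int(a-\tilde a)\psi=E[\tilde\psi(Z_i)R_i]+O(A\delta)$. Add the two expressions, and replace $\int\varphi_df_d$ and $E[\tilde\psi(Z_i)R_i]$ by second-half sample means.
\end{proof}

\begin{lemma}\label{l2}
$|\tilde V(a)-V(a)|\le C\delta$.
\end{lemma}

\begin{proof}
The ratios $r/\tilde r$, $b/\tilde b$, $f_0/\tilde f_0$ and their reciprocals lie in $[1-\delta',1+\delta']$ with $\delta'=C\delta$. Put $r'=\tilde r-(1-9\delta')r$ and $b'=\tilde b-(1-9\delta')b$. These have a common $x$-marginal $r'_X$, and both $r'/\tilde r$ and $b'/\tilde b$ lie in $[8\delta',10\delta']$. For $\gamma\in\Gamma$, the density $\gamma'=(1-9\delta')\gamma+r'b'/r'_X$ has marginals $\tilde r$ and $\tilde b$. Furthermore,
\[
\gamma'\le(1-8\delta')\Lambda\tilde f_0+12.5\,\delta'\tilde\gamma^*\le\Lambda\tilde f_0 .
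\]
Thus $\gamma'\in\tilde\Gamma$ and $\|\gamma'-\gamma\|_1\le18\delta'$. The same argument applies with the roles exchanged.
\end{proof}

\subsection{Upper bound for estimation}\label{app:up}

Changing the sign of $\Delta Y$ turns $\theta_U$ into $-\theta_L$, so we consider only $\theta_L$. By Lemma~\ref{l1}, it suffices to estimate $V(a)$. Step 2 below fixes constants $\tau\in(0,1]$ and $c_0\in(0,1)$. If $\Lambda>n^{c_0/2}$, the plug-in estimate $\tilde V(\tilde a)$ has error at most $CA\le C\epsilon_n$ by Lemma~\ref{l2}. So let $\Lambda\le n^{c_0/2}$. By Lemma~\ref{l2} and \eqref{resid}, it suffices to estimate $\tilde V(\bar a)$. Put $\Omega=\tau\log n/A$.

\paragraph{Step 1: smoothing the dual.}
Let $t$ range over bounded additive functions. The set $\{0\le\gamma\le\Lambda\tilde f_0\}$ is convex and weakly compact in $L^2$, and $\int\bar a\gamma+\int t(\tilde\gamma^*-\gamma)$ is affine and continuous in each argument. Sion's (1958) minimax theorem therefore gives
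\[
\tilde V(\bar a)=\inf_t\Big\{\int t\tilde\gamma^*+\Lambda\int\tilde f_0(\bar a-t)_+\Big\}.
\]

Let $\ell=\lceil\log_2\Lambda\rceil\ge2$, and let $\xi_0$ have density proportional to $(\sin y/y)^{2\ell}$. The normalizing integral is at least $2(\sin1)^{2\ell}\ge2^{1-\ell}$, so
\[
E(\xi_0-2)_+\le2^{\ell-1}\int_2^\infty y^{1-2\ell}dy\le2^{-\ell}\le1/\Lambda.
\]
The variable $\xi=2\ell\xi_0/\Omega$ is symmetric, and its characteristic function $\phi_\xi$ vanishes outside $[-\Omega,\Omega]$. Define
\[
H(y)=E(y+\xi)_+,\qquad\mathcal D(t)=\int t\tilde\gamma^*+\Lambda\int\tilde f_0H(\bar a-t).
\]
We have $H(y)\ge y_+$ by Jensen's inequality, and $H(y-t_0)\le y_++E(\xi-t_0)_+$. Shifting $t$ by the constant $t_0=4\ell/\Omega$ yields
\begin{equation}\label{smooth}
0\le\inf_t\mathcal D(t)-\tilde V(\bar a)\le6\ell/\Omega\le C\epsilon_n.
\end{equation}
In particular $\inf\mathcal D\le2$ for large $n$. Since $\Lambda\tilde f_0\ge2\tilde\gamma^*\ge2C_0^{-3}$,
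\[
\mathcal D(t)\ge\int\tilde\gamma^*\{\bar a+|\bar a-t|\}\ge C_0^{-3}\|t\|_1-4 .
\]
The infimum may therefore be restricted to $\mathcal T=\{t:\|t\|_1\le7C_0^3\}$.

\paragraph{Step 2: estimating $e^{\ii\omega\beta}$.}
Let $n'=n/4$. Draw $N\sim{\rm Poisson}(n')$ and use the first $N$ controls of the second half. The event that too few are available has exponentially small probability. We output zero on that event and analyze the estimator as if the sample were unlimited. The observations used then form a Poisson process, so that different cubes are independent and
\begin{equation}\label{pois}
E\prod_{i\le N}(1+\chi_i)=\exp(n'E\chi_1)
\end{equation}
whenever $\chi_i$ is a fixed bounded complex function of observation $i$.

For complex $\zeta$, consider the series of operators
\[
G_\zeta=\Pi_h+\sum_{j\ge1}\zeta^j\big(\Pi_{2^{-j}h}-\Pi_{2^{1-j}h}\big).
\]
On the circle $|\zeta|=\varrho:=2^{-p-1}$, the series of kernels converges absolutely. Its sum $G_\zeta(z,z')$ is bounded by $Ch^{-p}$ and vanishes unless $z,z'$ lie in the same $h$-cube. When the series is applied to $\beta$, its $j$th coefficient is bounded by $CA2^{-js}$, by \eqref{resid}. Hence $\beta_\zeta=G_\zeta\beta$ is analytic for $|\zeta|<2^s$, satisfies $\|\beta_\zeta\|_\infty\le CA$ for $|\zeta|\le2^{s/2}$, and equals $\beta$ at $\zeta=1$.

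For $|\zeta|=\varrho$ and complex $|\omega|\le2\Omega$, put
\[
W_{\omega,\zeta}(z)=\prod_{i\le N}(1+\chi_i),\qquad\chi_i=\ii\omega\,G_\zeta(z,Z_i)R_i/n'.
\]
By \eqref{resid} and \eqref{pois}, $EW_{\omega,\zeta}=e^{\ii\omega\beta_\zeta}$. We have $|\chi_i|\le C\Omega/(nh^p)\le CA\le1$, and so $|1+\chi_i|^4\le1+4\operatorname{Re}\chi_i+11|\chi_i|^2$. Using \eqref{pois} again,
\[
E|W_{\omega,\zeta}(z)|^4\le\exp\{C\Omega A+C\Omega^2/(nh^p)\}\le n^{C\tau}.
\]
Write $\|\cdot\|_4$ for the $L^4$ norm over the second half. There is thus a constant $C_1$, independent of $\tau\le1$, with $\|W_{\omega,\zeta}(z)\|_4\le n^{C_1\tau}$ for $|\zeta|=\varrho$ and $|e^{\ii\omega\beta_\zeta(z)}|\le n^{C_1\tau}$ for $|\zeta|\le2^{s/2}$.

We extrapolate from the small circle to $\zeta=1$ by setting
\[
U_\omega(z)=\sum_{l=0}^J\frac1{2\pi\ii}\oint_{|\zeta|=\varrho}W_{\omega,\zeta}(z)\,\frac{d\zeta}{\zeta^{l+1}},\qquad J=\Big\lfloor\frac{k\log_2(1/h)}{8(p+1)}\Big\rfloor.
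\]
Then $EU_\omega$ is the Taylor polynomial of degree $J$ of $\zeta\mapsto e^{\ii\omega\beta_\zeta}$, evaluated at $\zeta=1$. Cauchy's estimates on $|\zeta|=2^{s/2}$ and Minkowski's inequality give
\[
|EU_\omega-e^{\ii\omega\beta}|\le C2^{-sJ/2}n^{C_1\tau},\qquad\|U_\omega\|_4\le2\varrho^{-J}n^{C_1\tau}\le2h^{-k/8}n^{C_1\tau}.
\]
Both $2^{-sJ/2}$ and $h^{k/8}$ are at most a negative power of $n$. We can therefore fix $\tau$ and $c_0$ so small that $|EU_\omega-e^{\ii\omega\beta}|$ and $h^{k/4}\|U_\omega-EU_\omega\|_4$ are at most $Cn^{-c_0}$, and that $n^{-1/2}\le An^{-c_0}$.

The functions $EU_\omega-e^{\ii\omega\beta}$ and $U_\omega-EU_\omega$ are entire in $\omega$ and vanish at $\omega=0$. Dividing them by $\omega$ and applying Cauchy's formula on the circle of radius $2\Omega$ gives, for $0\le\omega\le\Omega$ and every $z$,
\begin{equation}\label{U}
|EU_\omega(z)-e^{\ii\omega\beta(z)}|+h^{k/4}\|U_\omega(z)-EU_\omega(z)\|_4\le C\frac{\omega}{\Omega}n^{-c_0}.
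\end{equation}

\paragraph{Step 3: uniformity over potentials.}
Fix real $\omega$ and $x$, and let $K(m_0,m)$ be the value of $\tilde f_0e^{\ii\omega\tilde a}(U_\omega-EU_\omega)$ at $(m_0,m,x)$. For any real functions $u,v$, two applications of the Cauchy--Schwarz inequality give
\[
\Big|\iint Ke^{-\ii\omega u(m_0)}e^{-\ii\omega v(m)}\Big|^4\le\int K(m_0,m)\overline{K(m_0,m')}\,\overline{K(m_0',m)}K(m_0',m'),
\]
where the last integral runs over all four variables. If $m_0,m_0'$ lie in different $h$-cubes and so do $m,m'$, the four factors are independent and centered. The remaining set has measure at most $2h^k$. The right-hand side thus has expectation at most $2h^k\sup\|K(m_0,m)\|_4^4$. Taking fourth roots, integrating over $x$, and using \eqref{U}, we obtain
\begin{equation}\label{unif}
E\sup_t\Big|\int\tilde f_0\,e^{\ii\omega(\tilde a-t)}\big(U_\omega-e^{\ii\omega\beta}\big)\Big|\le C\frac{\omega}{\Omega}n^{-c_0}.
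\end{equation}

\paragraph{Step 4: the estimator.}
The identity $|y|=\frac2\pi\int_0^\infty\omega^{-2}(1-\cos\omega y)\,d\omega$ implies
\[
H(\bar a-t)=H(\tilde a-t)+\frac\beta2-\frac1\pi\int_0^\Omega\frac{\phi_\xi(\omega)}{\omega^2}\operatorname{Re}\big\{e^{\ii\omega(\tilde a-t)}(e^{\ii\omega\beta}-1)\big\}\,d\omega.
\]
Accordingly, let $\hat V=\inf_{t\in\mathcal T}\hat{\mathcal D}(t)$, where
\begin{align*}
\hat{\mathcal D}(t)=\int t\tilde\gamma^*+\Lambda\Big[&\int\tilde f_0H(\tilde a-t)+\frac1{2n'}\sum_{i\le N}\tilde f_0(Z_i)R_i\\
&-\frac1\pi\int_{1/n}^\Omega\frac{\phi_\xi(\omega)}{\omega^2}\operatorname{Re}\Big\{\int\tilde f_0\,e^{\ii\omega(\tilde a-t)}(U_\omega-1)\Big\}d\omega\Big].
\end{align*}
The infimum is measurable, since $\hat{\mathcal D}$ is continuous on the separable set $\mathcal T\subset L^1$.

The bracket differs from $\int\tilde f_0H(\bar a-t)$ in three ways. The sum has expected error $O(n^{-1/2})$. The omitted frequencies $\omega<1/n$ contribute at most $CA/n$ on $\mathcal T$, because $|\cos\omega(y+\beta)-\cos\omega y|\le\omega^2|\beta|(|y|+|\beta|)$. By \eqref{unif}, the other frequencies contribute at most $C\Omega^{-1}n^{-c_0}\log(n\Omega)\le CAn^{-c_0}$ in expectation. Hence
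\[
E\sup_{\mathcal T}|\hat{\mathcal D}-\mathcal D|\le C\Lambda An^{-c_0}\le CAn^{-c_0/2}\le C\epsilon_n .
\]
Together with \eqref{smooth}, this proves the upper bound in Proposition~\ref{p3}.\qed

\subsection{Lower bound for estimation}\label{app:low}

\paragraph{A family of priors.}
Let $f_0=f_1=1$, so that $r=b=\gamma^*=1$. Fix a smooth $\psi$ with $0\le\psi\le1$, compact support in the open unit cube, and $I=\int\psi>0$. For a mesh $\eta$, let $\psi_Q$ be its rescaling to the cube $Q$. Given a distribution $\nu$ on $[-1,1]$, put
\[
a=B\sum_Q\vartheta_Q\psi_Q,\qquad B=c_1\eta^s,\qquad\vartheta_Q\ \text{i.i.d.\ from }\nu.
\]
Let $\Delta Y\in\{-1,1\}$ have conditional mean $a(Z)$ among controls and zero among the treated. For small $c_1$, all these distributions belong to $\PP$. The cubes that share the same $x$-coordinates form a $K\times K$ array, where $K=\eta^{-k}$, with rows indexed by $m_0$ and columns by $m$. For a function that is constant on cubes, the two marginals are its row means and column means.

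Let $m_j(\nu)$ be the $j$th moment of $\nu$. Given the $Z_i$, different cubes are independent under the mixture. The signs $y_i$ of the $n_Q$ controls in $Q$ have density
\[
\sum_Sm_{|S|}(\nu)B^{|S|}\prod_{i\in S}\psi_Q(Z_i)y_i
\]
with respect to fair signs, where $S$ runs over subsets of these controls. The products $\prod_{i\in S}y_i$ are orthonormal, and $E\binom{n_Q}{j}\le(n\eta^p)^j/j!$. So the squared $L^2$ distance between the densities for two priors $\nu,\nu'$ has expectation at most
\begin{equation}\label{chi}
\sum_{j\ge1}\{m_j(\nu)-m_j(\nu')\}^2\,\frac{(n\eta^pB^2)^j}{j!}.
\end{equation}

The next lemma extrapolates polynomials from the negative half-line to a positive point. The distance it can cover grows with the logarithm of the total variation allowed, and this is the source of the factor $\log\Lambda$.

\begin{lemma}\label{l3}
There is an absolute constant $c_*>0$ with the following property. Let $L\ge3$ be odd and $2\le\ell\le L+1$. Put $y_*=c_*\ell/L$ if $\ell\le L$, and $y_*=1$ if $\ell=L+1$. There is a signed measure $\sigma$ on $[-1,1]$ such that $\int g\,d\sigma=g(y_*)$ for all polynomials $g$ of degree at most $L$, and
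\[
\|\sigma\|\le12^\ell,\qquad\int y_+\,d|\sigma|\le y_*/8 .
\]
If $\ell=L+1$, then $\sigma$ is supported on $[-1,0]$.
\end{lemma}

\begin{proof}
Interpolate $g$ at the nodes $y_j=-jy_*/\ell$, $0\le j<\ell$. The value of the interpolant at $y_*$ is $\int g\,d\sigma_1$, where $\sigma_1$ is supported on the nodes and
\[
\|\sigma_1\|\le\sum_{j=0}^{\ell-1}\frac{(2\ell)^{\ell-1}}{j!\,(\ell-1-j)!}\le(4e)^\ell .
\]
If $\ell=L+1$, interpolation is exact and we take $\sigma=\sigma_1$.

Otherwise let $c_*\le1/4$, and let $g$ have degree at most $2L$ with $|g|\le1$ on $[-1,1]$. Then $g(\sin\phi)$ is a trigonometric polynomial of degree at most $2L$ that is bounded by one on the real line, so $|g(\sin\phi)|\le e^{2L|\operatorname{Im}\phi|}$. As $|\arcsin z|\le2|z|$ for $|z|\le1/2$, we get $|g(z)|\le e^{2\ell}$ on the circle $|z|=\ell/(2L)$. Hermite's remainder formula on that circle gives
\[
\Big|g(y_*)-\int g\,d\sigma_1\Big|=\Big|\frac1{2\pi\ii}\oint\frac{g(z)}{z-y_*}\prod_j\frac{y_*-y_j}{z-y_j}\,dz\Big|\le2(8e^2c_*)^\ell .
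\]
By the Hahn--Banach and Riesz theorems, on polynomials of degree at most $2L$ this remainder is represented by a signed measure $\sigma_2$ on $[-1,1]$ with $\|\sigma_2\|\le2(8e^2c_*)^\ell$.

Put $S(y)=\sin(L\arcsin u)/(Lu)$ with $u=(y-y_*)/2$. This is a polynomial of degree $L-1$ with $S(y_*)=1$. On $[-1,1]$ it satisfies $|S|\le1$ and $|y-y_*||S(y)|\le2/L$. The measure $\sigma=S\cdot(\sigma_1+\sigma_2)$ reproduces $g(y_*)$ for polynomials of degree at most $L$. Since $\ell\ge2$, for small $c_*$ we have
\[
\int y_+\,d|\sigma|\le(y_*+2/L)\|\sigma_2\|\le y_*(1+1/c_*)\cdot2(8e^2c_*)^2\le y_*/8
\]
and $\|\sigma\|\le(4e)^\ell+1\le12^\ell$.
\end{proof}

\paragraph{Two priors.}
Take $\eta=h$, and let $L$ be the largest odd integer with $12^{L+1}\le K^{1/2}$, so that $L\asymp\log n$. Put $\ell=\max\{2,\lceil\log_{12}\Lambda\rceil\}$ if $\Lambda\le12^L$, and $\ell=L+1$ otherwise. In both cases $By_*\ge c\,\epsilon_n$. Let
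\[
w=12^{-\ell}/2\ge K^{-1/2}/2,\qquad\lambda=\min\{\Lambda w/2,\,1/4\}\ge1/144 .
\]
If $\ell\le L$, then $\lambda=\Lambda w/2$. Write $\sigma=\sigma^+-\sigma^-$ and $w_0=1-w\|\sigma^+\|\ge1/2$. With $\delta_y$ denoting a point mass, define
\[
\nu_0=w\sigma^++w_0\delta_0,\qquad\nu_1=w\delta_{y_*}+w\sigma^-+w_0\delta_0 .
\]
Because $\sigma$ has total mass one, these are probability distributions, and their first $L$ moments agree. By \eqref{chi}, the total variation distance between the two mixtures is at most
\[
h^{-p}\Big\{\sum_{j>L}(Cc_1^2\log n)^j/j!\Big\}^{1/2}.
\]
Since $j!\ge(j/e)^j$ and $L\asymp\log n$, this tends to zero for a sufficiently small fixed $c_1$.

\paragraph{Separation.}
Put $\Delta=\lambda y_*BI\ge c\,\epsilon_n$. Under $\nu_0$, if $\ell\le L$, then $V(a)\le\Lambda\int a_+$, whose mean is at most $\Lambda wy_*BI/8=\Delta/4$. If $\ell=L+1$, then $a\le0$. In either case $V(a)\le\Delta/2$ with probability at least $1/2$.

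Under $\nu_1$, call a cube \emph{high} if it was drawn from the component $w\delta_{y_*}$, and \emph{null} if it was drawn from $w_0\delta_0$. Let $\kappa_n=(\log n)^{-2}$. Since $Kw\ge K^{1/2}/2$, Chernoff's inequality and a union bound show that, with probability tending to one, the fractions of high and null cubes in every row and column are within a factor $1\pm\kappa_n$ of $w$ and $w_0$. On this event, put
\[
\gamma_1=(1-2\kappa_n)\Big\{\frac\lambda w\,1_{\rm high}+\frac{1-\lambda}{w_0}\,1_{\rm null}\Big\}\le\frac\Lambda2 .
\]
Each marginal of $\gamma_1$ falls short of one by an amount in $[\kappa_n,3\kappa_n]$. As in Lemma~\ref{l2}, add the product of the two shortfalls divided by their common $x$-marginal. The added density is at most $9\kappa_n$, so the result belongs to $\Gamma$. Hence $V(a)\ge(1-3\kappa_n)\Delta-9\kappa_nB\ge0.9\Delta$, where we used $y_*\ge c/\log n$.

Finally, $\int a$ has the same mean under both priors and variance at most $B^2h^p=o(\Delta^2)$. Since $\theta_L=\int a-V(a)$, there is a number $\theta_0$ such that $\theta_L\ge\theta_0+0.1\Delta$ with $\nu_0$-probability at least $1/2-o(1)$, and $\theta_L\le\theta_0-0.1\Delta$ with $\nu_1$-probability $1-o(1)$. Comparing any estimator with $\theta_0$ gives a test between two mixtures whose total variation distance is $o(1)$. The probabilities of an error of at least $0.1\Delta$ under the two mixtures therefore sum to at least $1/2-o(1)$. This proves the lower bound in Proposition~\ref{p3}.\qed

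\subsection{Confidence intervals}\label{app:ci}

Take $\eta=\lceil(n/\Lambda_n)^{2/(4s+p)}\rceil^{-1}$ and $K=\eta^{-k}$. The definition of $\Lambda_n$ gives
\begin{equation}\label{mesh}
\Lambda_n\le K,\qquad\min\{\Lambda,K\}\le C\Lambda_n,\qquad\rho_n\asymp\eta^s\asymp\sqrt{\Lambda_n/n}\;\eta^{-p/4},
\end{equation}
and $\eta\le n^{-2/(4s+4k+q)}$.

\paragraph{Proof of Proposition~\ref{p4}(a).}
Use the family of Appendix~\ref{app:low}, with $\nu$ putting mass $w=1/\Lambda_n$ on each of $\pm1$ and the rest on zero. The choice $\nu'=\delta_0$ gives $P^\circ$. By \eqref{mesh}, $n\eta^pB^2\le Cc_1^2\Lambda_n\eta^{p/2}\le Cc_1^2\le1$ for small $c_1$. Given the $Z_i$, the Kullback--Leibler divergence of the mixture from $P^\circ$ is a sum over cubes, and each term is at most the $\chi^2$ divergence. The first moment of $\nu$ is zero and the others are at most $2w$. So \eqref{chi} bounds the divergence by
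\[
4\eta^{-p}w^2(n\eta^pB^2)^2\le Cc_1^4 .
\]
By Pinsker's inequality, we may fix $c_1$ so that the total variation distance is at most $(1-2\alpha)/2$.

Call a cube \emph{positive} if $\vartheta_Q=1$. Call it \emph{good} if it is positive and both its row and its column contain at most $8Kw$ positive cubes. The row counts $N_j$ are i.i.d.\ binomial with mean $Kw\ge1$. Hence $EN_j^2\le2(Kw)^2$ and $EN_j^4\le C(Kw)^4$, and there are at least $K$ rows. The number of positive cubes in rows with $N_j>8Kw$ is at most $\sum_jN_j^2/(8Kw)$. By Chebyshev's inequality, this is at most a fraction $1/4+o_p(1)$ of all positive cubes. The same holds for columns. The good cubes therefore make up a fraction at least $\{1/2-o_p(1)\}w$ of all cubes.

Let $g=1_{\rm good}/(16w)$. Its row, column, and array means lie in $[0,1/2]$. Define $g^\circ$ as in \eqref{inter} and put $\gamma=1+g^\circ$. Then $\gamma$ has uniform marginals and $0\le\gamma\le3/2+\Lambda_n/16\le\Lambda$, so $\gamma\in\Gamma$. We have $\int ag\ge\{1/32-o_p(1)\}BI$. Each of the other three terms of $\int ag^\circ$ is at most $BI/2$ times an average of absolute row, column, or array means of the $\vartheta_Q$. Such an average has expectation at most $K^{-1/2}=o(1)$.

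With prior probability tending to one, $\Theta$ thus contains the point $\int a(1-\gamma)\le-BI/40$. By coverage, $\hat I$ meets $(-\infty,-BI/40]$ with probability at least $1-\alpha-o(1)$ under the mixture. Under $P^\circ$, it both meets this half-line and contains zero with probability at least $1-2\alpha-(1-2\alpha)/2-o(1)$. As $B\asymp\rho_n$, the claim follows.\qed

\paragraph{Proof of Proposition~\ref{p4}(b).}
The projection $\Pi_\eta$ is a tensor product of projections that preserve constants, so it commutes with $a\mapsto a^\circ$. Hence $\Pi^\circ a=\Pi_\eta a^\circ$ defines an orthogonal projection of rank $d_n\le C\eta^{-p}$.

Let $\gamma\in\Gamma$. We have $\gamma\le C\Lambda$, and $\gamma$ gives each cube mass at most $C\eta^{k+q}$ because its marginal $r$ is bounded. So $\|\Pi_\eta\gamma\|_\infty\le C\min\{\Lambda,K\}\le C\Lambda_n$ and $\|\Pi_\eta\gamma\|_1\le C$, which gives $\|\Pi_\eta\gamma\|_2\le C\sqrt{\Lambda_n}$. The densities $\gamma$ and $\gamma^*\in\Gamma$ have the same marginals, and $\|a^\circ\|_{C^s}\le C$. Therefore
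\begin{equation}\label{width}
\Big|\int a(\gamma-\gamma^*)\Big|=\Big|\int a^\circ(\gamma-\gamma^*)\Big|\le C\sqrt{\Lambda_n}\,\|\Pi^\circ a\|_2+C\eta^s .
\end{equation}

Let $e_1,\dots,e_{d_n}$ be an orthonormal basis of the range of $\Pi^\circ$. For each control in the second half, let $v_i$ be the vector with entries $\int\tilde ae_l+R_ie_l(Z_i)$. By \eqref{resid}, its mean has norm $\bar v=\|\Pi^\circ\bar a\|_2$. Its covariance matrix has operator norm at most $C$, because $R_i$ and $f_0$ are bounded. The average $\hat Q$ of the inner products $v_i\cdot v_j$ over pairs $i\ne j$ therefore satisfies
\begin{equation}\label{Q}
E\hat Q=\bar v^2,\qquad\operatorname{Var}\hat Q\le C(\bar v^2/n+d_n/n^2).
\end{equation}
Put $\kappa'_n=\eta^{-p/4}n^{-1/2}$. By Chebyshev's inequality, $\bar v\le C(\hat Q_+^{1/2}+\kappa'_n)$ with probability at least $1-\alpha/3$, where constants may now depend on $\alpha$.

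We have $\kappa_n'\ge n^{-(2s+k)/(4s+4k+q)}$. Since $s'\ge s+k$,
\[
\frac{s}{2s+p}+\frac{s'}{2s'+p}\ge\frac{s}{2s+2k+q}+\frac{s+k}{2s+4k+q}>\frac{2s+k}{4s+4k+q}.
\]
Thus $A\delta\le\kappa'_n$ for large $n$, and \eqref{resid} gives $|\bar v-\|\Pi^\circ a\|_2|\le C\kappa'_n$. By \eqref{mesh}, $\sqrt{\Lambda_n}\,\kappa'_n\asymp\rho_n$. The estimate $\hat\theta^*$ from Lemma~\ref{l1} is therefore within $C\rho_n$ of $\theta^*$ with probability at least $1-\alpha/3$.

Every point of $\Theta$ has the form $\theta^*-\int a(\gamma-\gamma^*)$. By \eqref{width}, for a large enough constant $C$ the interval
\[
\hat I=\hat\theta^*\pm C\Big\{\sqrt{\Lambda_n\hat Q_+}+\rho_n\Big\}
\]
contains $\Theta$ with probability at least $1-2\alpha/3-1/n\ge1-\alpha$. If $a$ is additive, then $\Pi^\circ a=0$, so $\bar v\le C\kappa'_n$. Equation \eqref{Q} then gives $E\hat Q_+^{1/2}\le C\kappa'_n$, and hence $E|\hat I|\le C\rho_n$.\qed

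\section*{References}
\begin{small}
\begin{description}\setlength{\itemsep}{0pt}
\item Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. \emph{Annals of Statistics}, 38, 3063--3092.
\item Ban, K., Chen, Z., and K\'edagni, D. (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B}, 68, 333--382.
\item Caetano, C., Callaway, B., Payne, S., and Sant'Anna, H. (2026). Difference-in-differences with ``bad controls''. arXiv:2608.03881.
\item Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 1012--1041.
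\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
\item Deng, Y., Wei, H., and Ouyang, Z. (2026). Difference-in-differences with a mediator. arXiv:2604.24049.
\item Galichon, A., and Henry, M. (2011). Set identification in models with multiple equilibria. \emph{Review of Economic Studies}, 78, 1264--1298.
\item Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177, 1243--1294.
\item Hazard, Y., and Kitagawa, T. (2025). Who with whom? Learning optimal matching policies. arXiv:2507.13567.
\item Huber, M., and Oberh\"ansli, S. (2026). Difference-in-differences for mediation analysis using double machine learning. arXiv:2602.23877, revised version.
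\item Hundrieser, S., Mordant, G., Weitkamp, C. A., and Munk, A. (2024). Empirical optimal transport under estimated costs: Distributional limits and statistical applications. \emph{Stochastic Processes and their Applications}, 178. arXiv:2301.01287.
\item Ingster, Y. I., and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Korman, J., and McCann, R. J. (2015). Optimal transportation with capacity constraints. \emph{Transactions of the American Mathematical Society}, 367, 1501--1521.
\item Korman, J., McCann, R. J., and Seis, C. (2015). Dual potentials for capacity constrained optimal transport. \emph{Calculus of Variations and Partial Differential Equations}, 54, 573--584.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.
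\item Robins, J., and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34, 229--253.
\item Roth, J., and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? \emph{Econometrica}, 91, 737--747.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.
\end{description}
\end{small}

\end{document}
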